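# FULLY DISTRIBUTIONAL MONTE–CARLO TREE SEARCH AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional Monte–Carlo Tree Search (MCTS) stores distributions, but its convergence theorems concern one number: the root value, estimated at rate $O(n^{-1/2})$ with a problem-dependent constant. We obtain this rate for the *set of return distributions of all policies*, in the Hausdorff–Wasserstein distance, and we determine the constant up to a universal factor. Consider depth $H$, $S$ states per depth, $A$ actions and returns in $[0,R]$. Once the number $n$ of trajectories exceeds a polynomial threshold, our planner `SETO` has error
$$O\Big(R\sqrt{HSA\log(HSA)/n}\Big).$$
A lower bound matches this, including the logarithm. One search therefore estimates the optimal value of every Lipschitz utility, every CVaR level and their Wasserstein-robust versions. For unrestricted state spaces, with restarts from visited states allowed, the minimax rate is $n^{-1/3}$ up to logarithms.

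## 1 INTRODUCTION

An online planner uses a limited number of simulations to judge the actions available in its current state. In a stochastic environment, an action is described only partly by its best expected return. A complete description lists all the return distributions that can be achieved after taking it.

The paper *Distributional Monte–Carlo Tree Search with Thompson Sampling in Stochastic Environments*, cited below as [DMCTS], introduces the planners CATSO and PATSO. Its main result (Theorems 3–4) is
$$\mathbb E\,|\widehat V_n(s_0)-\widetilde V(s_0)|\le C'n^{-1/2},\tag{1}$$
where $\widetilde V$ is the optimal depth-$H$ mean and $C'$ is an unspecified problem-dependent constant. Shah et al. (2022), Dam et al. (2024) and Tran et al. (2026) give bounds of this form for scalar planners. Trinh et al. (2026) give one for nested CVaR at a fixed level. Each controls a single objective chosen before the search. [DMCTS] names its scalar V-nodes as its main limitation.

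### 1.1 OUR APPROACH AND CONTRIBUTIONS

We let every node represent a convex set of return distributions through its support function. Q-nodes store sampled transitions, and a propagated count bonus selects actions.

**Core contributions.**

1. We strengthen (1) from the optimal mean to all achievable return distributions. The constant is explicit and does not depend on action gaps or transition probabilities (Theorem 2).
2. We prove a matching lower bound for all planners (Theorem 3).
3. We obtain simultaneous guarantees for risk-sensitive and robust objectives (Corollary 1).
4. We show that the optimal exponent becomes $1/3$ when the number of states is unrestricted (Theorem 4).

**What is new.** Near-minimax Wasserstein bounds are known for the return distribution of one fixed policy (Rowland et al., 2024; Peng et al., 2024). For control, the closest uniform guarantees we know have sample costs quadratic in $S$. They concern all Lipschitz utilities with a generative model (Lazzati and Metelli, 2025), all reward functions (Ménard et al., 2021), and reward-free CVaR (Ni et al., 2024). Li et al. (2024) reach a cost linear in $S$ for polynomially many expected-reward objectives.

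Our class contains $\exp(\Theta(1/\varepsilon))$ distinguishable objectives at accuracy $\varepsilon$, so a union bound would cost $\varepsilon^{-3}$ trajectories. The new tool is a concentration inequality that pays for this class once across all depths (Theorem 1).

## 2 SETTING AND BACKGROUND

We plan to depth $H$ from $s_0$. There are $A$ actions, and at most $S$ states are reachable at each depth. A *Q-edge* is a triple $e=(h,s,a)$ with $0\le h<H$. After padding with unreachable states there are exactly $K=HSA$ edges. We put $\ell=1+\log K$. The letters $c,C$ denote positive universal constants unless stated otherwise.

**MCTS planning framework.** Using edge $e$ produces a fresh pair $(r,s')\sim P_e$. The reward may be continuous and correlated with $s'$. We absorb the discount $\gamma^h$ into $r$, and add the discounted playout return to the last reward.

Rewards at depth $h$ lie in $[0,R_h]$, and $R=\sum_hR_h$. In the discounted setting of [DMCTS], one can take $R=R_{\max}/(1-\gamma)$. **We normalize $R=1$**; all errors scale linearly with $R$. Except in Section 5, the planner runs $n$ trajectories, each starting at $s_0$.

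**Distributional view.** Policies may depend on the whole history and on a random seed. Let $\mathcal D_h(s)$ be the convex set of laws of the remaining return from $(h,s)$, over all policies. Let $\mathcal D_h(s,a)$ be the subset with first action $a$.

Let $\mathcal U$ be the set of 1-Lipschitz functions $u:[0,\infty)\to[0,1]$ that are constant on $[1,\infty)$, with the supremum norm. It is closed under the shifts $u^z=u(z+\cdot)$ for $z\ge0$. Define
$$V_H(s,u)=u(0),\qquad Q_{h,s,a}(u)=\mathbb E_{(r,s')\sim P_{h,s,a}}V_{h+1}(s',u^r),\qquad V_h(s,u)=\max_aQ_{h,s,a}(u).\tag{2}$$
This is dynamic programming with the accumulated reward added to the state (Bäuerle and Rieder, 2014). Hence $V_h(s,u)=\sup_{\eta\in\mathcal D_h(s)}\int u\,d\eta$, and likewise for $Q$. Both take values in $[0,1]$ and are 1-Lipschitz in $u$. For $u(z)=\min\{z,1\}$, we recover $V_0(s_0,u)=\widetilde V(s_0)$.

Write $d_{\rm H}$ for the Hausdorff distance induced by $W_1$.

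**Lemma 1** (Support-function duality). *For nonempty convex sets $\mathcal D,\mathcal D'$ of laws on $[0,1]$,*
$$d_{\rm H}(\mathcal D,\mathcal D')=\sup_{u\in\mathcal U}\Big|\sup_{\eta\in\mathcal D}\int u\,d\eta-\sup_{\eta'\in\mathcal D'}\int u\,d\eta'\Big|.$$

*Proof.* Kantorovich–Rubinstein duality gives $W_1(\eta,\eta')=\sup_{u\in\mathcal U}\int u\,d(\eta-\eta')$. Since $\mathcal U$ is convex and compact, Sion's minimax theorem lets us exchange $\inf_{\eta'\in\mathcal D'}$ and $\sup_u$. Take the supremum over $\eta\in\mathcal D$, then exchange the roles of the two sets. ∎

## 3 SET-VALUED SEARCH WITH OPTIMISM

A rule aimed at the best mean neglects actions that other objectives need. Suppose one action pays $1$ and another pays a random reward in $\{0,1/2\}$. PATSO, with bonus constant $C$, selects the second at most $4C^2\sqrt n+1$ times. Its data therefore determine that action's law only to order $n^{-1/4}$.

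We instead follow reward-free exploration (Kaufmann et al., 2021), with a bonus that eventually decays as the inverse count (Ménard et al., 2021). Equal states at equal depth share a node, as in Tran et al. (2026). We call the planner `SETO`.

### 3.1 PARTICLES AT Q-NODES

Edge $e$ stores its $N_e$ observed pairs $(r,s')$. Their empirical law is $\widehat P_e$.

### 3.2 ACTION SELECTION

Set
$$m=n/K,\qquad\lambda=\sqrt{\ell/m},\qquad\iota=\log(4KSn),\qquad\beta=4HS\iota,$$
$$g(z)=\min\{m/z,\ (m/z)^{3/4}\},\qquad b(z)=\min\{1,\ \lambda g(z)+\beta/z\},\qquad b(0)=1.$$
Before each trajectory, put $B_H=0$ and compute
$$B_e=\min\{1,\ b(N_e)+\widehat P_eB_{h+1}\},\qquad B_h(s)=\max_aB_{h,s,a},\tag{3}$$
with $B_e=1$ on unvisited edges. The trajectory takes an action maximizing $B_{h,s,a}$, breaking ties in a fixed order.

Let $B^t$ be the value of $B_0(s_0)$ after $t$ trajectories. The output uses the particles present at a time $\hat t\in\arg\min_{0\le t\le n}B^t$.

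### 3.3 VALUE BACKUP AT V-NODES

Define $\widehat Q$ and $\widehat V$ by (2), with $\widehat P_e$ in place of $P_e$. An unvisited edge ends the episode, so there $\widehat Q_e(u)=u(0)$. These are the support functions of the sets $\widehat{\mathcal D}_h(s,a)$ and $\widehat{\mathcal D}_h(s)$ of the empirical model. In particular, a V-node represents the convex hull of its children's sets.

By Lemma 1, the root error is
$$\mathrm{Err}_n:=\max_ad_{\rm H}\big(\widehat{\mathcal D}_0(s_0,a),\mathcal D_0(s_0,a)\big)=\max_a\sup_{u\in\mathcal U}|\widehat Q_{0,s_0,a}(u)-Q_{0,s_0,a}(u)|.$$
It also bounds $\sup_u|\widehat V_0(s_0,u)-V_0(s_0,u)|$.

## 4 THEORETICAL ANALYSIS

We first control the sampling error at each Q-edge. We then pass this bound to the root and show that the selection rule makes it small.

### 4.1 CONCENTRATION AT Q-NODES

Attach to each edge an independent i.i.d. sequence $(r_i,s_i')_{i\ge1}$, whose $i$th entry is revealed at the $i$th visit. For $w\in\mathcal U$, put
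$$X_i(w)=V_{h+1}(s_i',w^{r_i})-Q_e(w),\qquad Z_{e,N}(w)=\frac1N\sum_{i\le N}X_i(w),\qquad\sigma^2_{e,N}(w)=\frac1N\sum_{i\le N}X_i(w)^2.$$

**Theorem 1** (Uniform concentration across depths). *Suppose $\lambda\le H^{-1/2}$. There are a universal constant $C_0\ge1$ and a random variable $\Lambda\ge1$ with $\mathbb E\Lambda^2\le C$ such that the following holds almost surely. For every $u\in\mathcal U$, there are $y_0,\dots,y_{H-1}\ge0$ with $\sum_hy_h\le4\Lambda$ and*
$$|Z_{e,N}(w)|\le C_0\lambda\big(\sigma_{e,N}^2(w)+y_h+\Lambda g(N)\big)\tag{4}$$
*for every edge $e=(h,s,a)$, every $N\ge1$ and every shift $w$ of $u$.*

The proof is in Appendix A. The terms $y_h$ are the price of choosing $u$ after seeing the data. Their sum does not grow with $H$, because samples at different depths are independent and one utility cannot overfit many depths at once.

### 4.2 FROM Q-NODES TO THE ROOT

Let $n_0=C_*H^3S^3A\ell^3$, where $C_*$ is a sufficiently large universal constant.

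**Lemma 2** (The bonus bounds the error). *If $n\ge n_0$, then almost surely $\mathrm{Err}_n\le2C_0\Lambda(5\lambda+B^{\hat t})$.*

**Lemma 3** (The bonus becomes small). *If $n\ge n_0$, then $B^{\hat t}\le C\lambda$ with probability at least $1-1/n$.*

**Theorem 2** (Convergence of `SETO`). *For every problem in Section 2 and every $n\ge n_0$,*
$$\big(\mathbb E\,\mathrm{Err}_n^2\big)^{1/2}\le C\sqrt{\frac{HSA\,(1+\log(HSA))}{n}}.$$

The proofs are in Appendix B.

**Remark 1.** Taking $u(z)=\min\{z,1\}$ gives (1) for `SETO`. For $n<n_0$, we have $\mathrm{Err}_n\le1\le\sqrt{n_0/n}$. Thus a bound $C'n^{-1/2}$ holds for all $n$, with $C'$ polynomial in $H,S,A$. Tied actions are allowed, and there is no factor $\log n$.

**Theorem 3** (Matching lower bound). *Let $A\ge2$, $S\ge3$, $\lfloor H/3\rfloor\ge\max\{2,\log_AS\}$ and $n\ge H^2K^3\ell$. For every planner that uses $n$ trajectories and outputs a function $\widehat V$ on $\mathcal U$, some problem with deterministic rewards in $[0,1/H]$ has*
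$$\mathbb E\sup_{u\in\mathcal U}|\widehat V(u)-V_0(s_0,u)|\ge c\sqrt{\frac{HSA\log(HSA)}n}.$$

The proof is in Appendix C.

### 4.3 CONNECTION TO RISK-SENSITIVE AND WASSERSTEIN-ROBUST PLANNING

For a functional $\rho$ of laws on $[0,1]$ and a radius $\varepsilon\ge0$, define
$$\rho^\varepsilon(\eta)=\inf\{\rho(\mu):W_1(\mu,\eta)\le\varepsilon\},\qquad F_a=\sup_{\eta\in\mathcal D_0(s_0,a)}\rho^\varepsilon(\eta).$$
Define $\widehat F_a$ in the same way from $\widehat{\mathcal D}_0(s_0,a)$.

**Corollary 1** (Simultaneous planning guarantee). *For all $L$, all $\rho$ that are $L$-Lipschitz in $W_1$, and all $\varepsilon\ge0$,*
$$\max_a|\widehat F_a-F_a|\le L\,\mathrm{Err}_n.$$
*A root action maximizing $\widehat F_a$ loses at most $2L\,\mathrm{Err}_n$ relative to $\max_aF_a$.*

*Proof.* It suffices to show that $\rho^\varepsilon$ is $L$-Lipschitz. Suppose $W_1(\eta,\eta')=\delta>0$ and $W_1(\mu,\eta)\le\varepsilon$. The mixture $(\varepsilon\mu+\delta\eta')/(\varepsilon+\delta)$ lies within $\varepsilon$ of $\eta'$ and within $\delta$ of $\mu$. Hence $\rho^\varepsilon(\eta')\le\rho^\varepsilon(\eta)+L\delta$. ∎

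The objective may be chosen after the search. For example, the CVaR of the return at level $\alpha$ has $L=1/\alpha$.

### 4.4 MEMORY AND COMPUTATION

One sweep of (3) costs $O(HS^2A)$ operations. The sets $\widehat{\mathcal D}$ are never enumerated.

To evaluate a utility, round the stored rewards down to multiples of $\lambda/H$. By induction in (2), this changes each value by at most $\lambda$, so Theorem 2 is preserved. Only $O(H/\lambda)$ shifts of the utility then occur. An edge needs a histogram with $O(SH/\lambda)$ cells, and one utility is evaluated in $O(H^2S^2A\cdot H/\lambda^2)$ operations.

## 5 UNRESTRICTED STATE SPACES

Now allow any countable state space, and let the planner call the simulator from any state it has seen. For a single objective, multilevel Monte Carlo attains nearly $n^{-1/2}$ with no dependence on $S$ (see Syed and Wang, 2023; Sun et al., 2026). This is impossible for the whole set of return distributions.

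**Theorem 4** (State-free minimax rate). *Fix $H,A\ge2$. With $n\ge2$ simulator calls,*
$$c\,n^{-1/3}\le\inf_{\rm planner}\ \sup_{\rm problem}\ \mathbb E\sup_{u\in\mathcal U}|\widehat V(u)-V_0(s_0,u)|\le C\,n^{-1/3}(\log n)^{2H/3},$$
*where $c,C>0$ depend only on $H$ and $A$.*

The proof is in Appendix D.

## 6 DISCUSSION

**The price of distributions.** For rewards in $[0,1]$ per step, Zamir et al. (2026) obtain expected regret $O(\sqrt{H^3SAn})$ for large $n$. Averaging that learner's returns estimates the optimal mean with error $O(R\sqrt{HSA/n})$, where $R=H$. By Theorems 2 and 3, learning every achievable distribution multiplies this rate by exactly the order $\sqrt{\log(HSA)}$.

**Why the cost is linear in $S$.** Lemma 1 reduces the problem to *optimal* values. These are Lipschitz in the utility even when the optimal policy changes abruptly. We therefore need neither a union bound over policies nor total-variation estimates of the transition laws.

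## 7 CONCLUSION

The $n^{-1/2}$ root guarantee of distributional MCTS extends to all achievable return distributions, with minimax constant of order $R\sqrt{HSA\log(HSA)}$.

The result has several limitations. It uses a different selection rule from CATSO and PATSO, needs $n$ and a bound on $S$, and gives the sharp constant only for $n\ge n_0$. The lower bound uses undiscounted problems whose dynamics vary with depth. Corollary 1 concerns values and root actions for functionals of the return law, so it does not cover nested risk measures. Theorem 4 leaves a logarithmic gap.

## REPRODUCIBILITY

This paper has no experiments. The remaining proofs appear in Appendices A–D.

## A PROOF OF THEOREM 1

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $\exp(x)$ with probability at most $\exp(-x)$. It gives two standard bounds for centered i.i.d. variables $X_i$. Each holds for all $N$ simultaneously, with probability at least $1-2\exp(-x)$.

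- **(I)** If $|X_i|\le1$ and $0<\theta\le1/2$, then $|\sum_{i\le N}X_i|\le\theta\sum_{i\le N}X_i^2+x/\theta$. This uses $\exp(y-y^2)\le1+y$ for $y\ge-1/2$.
- **(II)** If $X_i$ lies in an interval of length $2d$ and $\theta>0$, then $|\sum_{i\le N}X_i|\le\theta Nd^2/2+x/\theta$. This uses Hoeffding's lemma.

The difference $X_i(w)-X_i(w')$ is centered and lies in an interval of length $2\|w-w'\|$. The argument below is a variant of Dudley's chaining.

**Step 1: nets.** The class $\mathcal U$ has $2^{-j}$-nets $\mathcal N_j\subset\mathcal U$ with $\log|\mathcal N_j|\le C2^j$, by the Kolmogorov–Tikhomirov bound for Lipschitz functions. Take $\mathcal N_0=\{0\}$.

A *pair at level $j$* is an element $p=(v,v')$ of $\mathcal N_j\times\mathcal N_{j+1}$. Its *links* are the pairs $(w,w')=(v^z,v'^{z'})$ with
$$z\in2^{-j}\mathbb Z\cap[0,1],\qquad z'\in2^{-j-1}\mathbb Z\cap[0,1],\qquad\|w-w'\|\le3\cdot2^{-j}.$$
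There are at most $\exp(C2^j)$ pairs at level $j$, and each has at most $6\cdot4^j$ links.

Put $\ell_j=\ell+2j+4$. Call an integer $k\ge1$ *good for $(h,p)$* if the following hold for all edges at depth $h$, all links of $p$, all $N\ge1$ and all integers $i\ge0$:
$$|Z_{e,N}(w)|\le k\lambda\sigma_{e,N}^2(w)+\frac{\ell_j(1/\lambda+2k)}N,\tag{5}$$
$$|Z_{e,N}(w)-Z_{e,N}(w')|\le5k\lambda2^{i/2}4^{-j}+\frac{(\ell_j+i)2^{-i/2}}{\lambda N}.\tag{6}$$
For (5), apply (I) with $\theta=\min\{k\lambda,1/2\}$ and $x=k\ell_j$. For (6), apply (II) with $\theta=k\lambda2^{i/2}$ and $x=k(\ell_j+i)$. A union bound gives
$$\mathbb P(k\text{ is not good})\le36\,SA\,4^j\exp(-k\ell_j)\le\exp(-k)/H.$$

**Step 2: summing over depths.** Let $1+\xi_h(p)$ be the smallest good integer. Then $\mathbb P(\xi_h(p)\ge k)\le\exp(-k)/H$ for $k\ge1$, so $\mathbb E\exp(\xi_h(p)/2)\le1+2/H$.

The variable $\xi_h(p)$ depends only on the sequences at depth $h$, because $X_i$ is defined through the true value function. By independence,
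$$\mathbb E\exp\Big(\tfrac12\sum_h\xi_h(p)\Big)\le\exp(2).$$
Define
$$\Lambda=1+\sup_{j\ge0}\ \max_{p\text{ at level }j}\ 2^{-j}\sum_h\xi_h(p).$$
For $x$ above a universal constant,
$$\mathbb P(\Lambda>1+x)\le\sum_j\exp(C2^j+2-x2^{j-1})\le C\exp(-x/4).$$
Thus $\mathbb E\Lambda^2\le C$.

Given $u$, choose $v_j\in\mathcal N_j$ within $2^{-j}$ of $u$. Put
$$p_j=(v_j,v_{j+1}),\qquad y_h=\frac1H+\sum_{j\ge0}2^{-3j/2}\xi_h(p_j).$$
Then $\sum_hy_h\le1+(\Lambda-1)\sum_j2^{-j/2}\le4\Lambda$.

Fix an edge $e$ at depth $h$, a count $N$ and a shift $w=u^z$. We may assume $z\le1$, and we drop the subscripts $e,N$. Round $z$ down to $z_j\in2^{-j}\mathbb Z$ and put $w_j=v_j^{z_j}$. Then $\|w_j-w\|\le2^{1-j}$. Hence $(w_j,w_{j+1})$ is a link of $p_j$, and $Z(w_j)\to Z(w)$. At level $j$ we use the good integer
$$k_j=1+\xi_h(p_j)\le2^j\Lambda.$$

**Step 3: counts $N\ge m$.** Let $J\ge0$ be the least integer with $4^{-J}\le\sigma^2(w)+1/H$. Then
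$$\sigma(w)\le2^{1-J},\qquad2^J\le2\sqrt H\le2/\lambda,\qquad\ell_J\le C\ell.$$
The triangle inequality gives $\sigma(w_J)\le\sigma(w)+2\|w_J-w\|\le6\cdot2^{-J}$. By (5),
$$|Z(w_J)|\le36\lambda(\sigma^2(w)+y_h)+\frac{C\Lambda\ell}{\lambda N}.$$
Summing (6) over $j\ge J$, with $i=j-J$, gives
$$|Z(w)-Z(w_J)|\le5\lambda2^{-J/2}\sum_{j\ge J}k_j2^{-3j/2}+\sum_{i\ge0}\frac{(\ell_J+3i)2^{-i/2}}{\lambda N}\le C\lambda(\sigma^2(w)+y_h)+\frac{C\ell}{\lambda N}.$$
Since $\ell/(\lambda N)=\lambda m/N=\lambda g(N)$, this proves (4).

**Step 4: counts $N<m$.** Here we start from $Z(w_0)=0$. Put $I=\lceil\log_2(m/N)\rceil$ and sum (6) over $j\ge0$, with $i=I+j$:
$$|Z(w)|\le C\Lambda\lambda2^{I/2}+\frac{C(\ell+I)2^{-I/2}}{\lambda N}\le C\Lambda\lambda(1+I)\sqrt{m/N}\le C\Lambda\lambda(m/N)^{3/4}.$$
This proves (4) in the remaining case. ∎

## B PROOFS OF LEMMAS 2 AND 3 AND THEOREM 2

For large $C_*$, the condition $n\ge n_0$ implies
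$$4C_0H\lambda\le1,\qquad\beta(1+\log n)\le\lambda m.\tag{7}$$
The first inequality is immediate. In the second, the ratio of the two sides is at most $16(\log n)^2\sqrt{H^3S^3A/(n\ell)}$. This decreases for $n\ge n_0$, and at $n_0$ it is at most $C(\log C_*+6)^2/\sqrt{C_*}\le1$. Note that (7) also gives $\iota\le m$.

### B.1 PROOF OF LEMMA 2

Theorem 1 holds for all counts simultaneously, so it applies at time $\hat t$. Fix $u$ and its numbers $y_h$. For a shift $w$ of $u$, put
$$\Phi_h(s,w)=1-(1-V_h(s,w))^2\in[0,1].$$
This potential carries out the total-variance argument of Azar et al. (2013) inside the empirical model.

Consider a visited edge $e=(h,s,a)$. Write $Q=Q_e(w)$, $V'=V_{h+1}(s',w^r)$ and $\Phi'=\Phi_{h+1}(s',w^r)$. Since $Q\le V_h(s,w)\le1$,
$$\sigma^2=\widehat P_e(1-V')^2-(1-Q)^2+2(1-Q)Z\le\Phi_h(s,w)-\widehat P_e\Phi'+2|Z|.$$
Substitute this into (4) and use $C_0\lambda\le1/4$:
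$$|Z|\le2C_0\lambda\big(\Phi_h(s,w)-\widehat P_e\Phi'+y_h+\Lambda g(N_e)\big).\tag{8}$$

We prove by backward induction that, for every edge and every shift $w$ of $u$,
$$|\widehat Q_e(w)-Q_e(w)|\le2C_0\Big(\lambda\Phi_h(s,w)+\lambda\sum_{h'\ge h}y_{h'}+\Lambda B_h(s)\Big).\tag{9}$$
The right side does not depend on $a$, so it then also bounds $|\widehat V_h(s,w)-V_h(s,w)|$. At depth $H$ the value error is zero.

If $B_e=1$, the right side of (9) exceeds $1$ and there is nothing to prove. Otherwise $N_e\ge1$ and
$$B_h(s)\ge B_e\ge\lambda g(N_e)+\widehat P_eB_{h+1}.$$
Now use $|\widehat Q_e-Q_e|\le|Z|+\widehat P_e|\widehat V'-V'|$. Bound the first term by (8) and the second by the induction hypothesis, which applies because $w^r$ is again a shift of $u$. The terms $\widehat P_e\Phi'$ cancel, and (9) follows.

At the root, $\Phi_0+\sum_hy_h\le5\Lambda$ for every $u$. ∎

### B.2 PROOF OF LEMMA 3

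The proof uses the logarithmic potential of Kiefer–Wolfowitz design, which Li et al. (2024) also use for exploration.

Let $\pi_t$ be the policy followed after $t$ trajectories, and let $d_e^t$ be its true probability of using $e$. Put $\bar N_e(t)=\sum_{t'<t}d_e^{t'}$.

Suppose $Y$ is a sum of adapted indicators and $\bar Y$ is the sum of their conditional means. Then $\exp(\theta Y-(\exp\theta-1)\bar Y)$ is a supermartingale for every real $\theta$. Apply Ville's inequality at level $\iota$, with $\theta=\pm1$ for visit counts and $\theta=\pm1/H$ for successor counts. There are at most $4KS$ applications. With probability at least $1-1/n$, at all times,
$$N_e\le2\bar N_e+\iota,\qquad\bar N_e\le2N_e+2\iota,\tag{10}$$
and, on visited edges,
$$(1+1/H)^{-1}P_eB_{h+1}-\beta/N_e\le\widehat P_eB_{h+1}\le(1+1/H)P_eB_{h+1}+\beta/N_e.\tag{11}$$
To obtain (11), sum the bounds for individual successors using $0\le B_{h+1}\le1$. At the last depth it is trivial. The rest of the proof is deterministic on this event. Put
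$$\omega_t=\frac{B^t}\lambda,\qquad\phi_t=\frac1K\sum_e\log\frac{\bar N_e(n)\vee m}{\bar N_e(t)\vee m}.$$

**Step 1: $\phi_t$ bounds the future bonuses.** The function $b$ is nonincreasing and equals $1$ on $[0,\beta]$, and $zb(z)$ is nondecreasing.

If $\bar N_e\le4\iota$, then $b(\bar N_e)=1$. Otherwise (10) gives $N_e\ge\bar N_e/4$. In both cases $b(N_e)\le4b(\bar N_e)$. Also, $b(z)\le2b(z+1)$ for all $z\ge0$.

By (3) and (11), $B_e\le2b(N_e)+(1+1/H)P_eB_{h+1}$. Unroll this along $\pi_t$, using $(1+1/H)^H\le3$:
$$B^t\le24\sum_ed_e^t\,b(\bar N_e(t))\le48\sum_e\int_{\bar N_e(t)}^{\bar N_e(t+1)}b(z)\,dz.$$
For $0\le z_1\le z_2\le n$,
$$\int_{z_1}^{z_2}b(z)\,dz\le\beta(1+\log n)+\lambda m\Big(4+\log\frac{z_2\vee m}{z_1\vee m}\Big).$$
Using (7) and $Km=n$, we obtain
$$\frac1n\sum_{t'=t}^{n-1}\omega_{t'}\le48(5+\phi_t).\tag{12}$$

**Step 2: the current bonus bounds $\phi_t$.** At time $t$, put $\alpha_e=\lambda m/(N_e(t)\vee m)\le\lambda$. By (3) and (11),
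$$B_e\ge\min\{1,\ \alpha_e+(1+1/H)^{-1}P_eB_{h+1}\}.$$
The sum of the $\alpha_e$ along a trajectory is at most $H\lambda\le1$. Backward induction therefore gives, for every Markov policy $\pi$,
$$B_h(s)\ge(1+1/H)^{-(H-h)}\,\mathbb E^\pi\Big[\sum_{h'\ge h}\alpha_{e_{h'}}\,\Big|\,s_h=s\Big].$$
Average this at the root over $\pi_0,\dots,\pi_{n-1}$. By (10), $N_e(t)\vee m\le3(\bar N_e(t)\vee m)$, so
$$\omega_t\ge\frac1{9K}\sum_e\frac{\bar N_e(n)}{\bar N_e(t)\vee m}.$$
Jensen's inequality gives $\phi_t\le\log(1+9\omega_t)$. Combining this with (12),
$$\frac1n\sum_{t'=t}^{n-1}\omega_{t'}\le48\big(5+\log(1+9\omega_t)\big)\qquad(0\le t<n).\tag{13}$$

**Step 3: some bonus is small.** Choose a universal $M\ge1$ such that $48(5+\log(1+36z^2))<z/4$ for all $z\ge M$. Suppose that $\omega_t>M$ for every $t<n$. We show by induction on $k\ge0$ that
$$\omega_t>4^kM\quad\text{for all integers }0\le t\le(n-1)2^{-k}.$$
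The case $k=0$ is our supposition. Let $t\le(n-1)2^{-k-1}$ and put $z=2^kM$. The interval $[t,(n-1)2^{-k}]$ contains at least $n2^{-k-2}$ integers, so the left side of (13) is at least $z/4$. By the choice of $M$, this forces $\omega_t>4z^2\ge4^{k+1}M$.

The claim at $t=0$, for all $k$, contradicts $\omega_0\le1/\lambda$. Hence $\min_tB^t\le M\lambda$. ∎

### B.3 PROOF OF THEOREM 2

On the event of Lemma 3, Lemma 2 gives $\mathrm{Err}_n\le C\Lambda\lambda$. Outside it, $\mathrm{Err}_n\le1$. Thus
$$\mathbb E\,\mathrm{Err}_n^2\le C\lambda^2\,\mathbb E\Lambda^2+1/n\le CK\ell/n.\qquad∎$$

## C PROOF OF THEOREM 3

We reduce planning to recovering the signs of many biased coins. The logarithmic cost of recovering all signs is familiar from noisy computation (Feige et al., 1994).

**Lemma 4.** *Let $\theta$ be uniform on $\{\pm1\}^k$. Coin $i$ has success probability $1/2+\theta_i\epsilon$, where $0<\epsilon\le1/4$. After at most $n$ adaptive tosses, the signs are independent given the transcript, and their posterior log-odds $\zeta_i$ satisfy*
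$$\frac1k\sum_i\mathbb E|\zeta_i|\le10\epsilon^2n/k+5\epsilon\sqrt{n/k}.$$
*Any guess of $\theta_i$ is wrong with conditional probability at least $\frac12\exp(-|\zeta_i|)$.*

*Proof.* The likelihood factorizes over coins, which gives independence. Let $T_i$ count the tosses of coin $i$, and let $Y_i$ be its successes minus its failures. Then
$$|\zeta_i|=|Y_i|\log\frac{1+2\epsilon}{1-2\epsilon}\le5\epsilon|Y_i|.$$
Given $\theta$, the process $Y_i-2\epsilon\theta_iT_i$ is a martingale, and each toss adds variance at most $1$. Hence $\mathbb E|Y_i|\le2\epsilon\,\mathbb ET_i+\sqrt{\mathbb ET_i}$. Sum over $i$, using Cauchy–Schwarz and $\sum_iT_i\le n$. Finally, the less likely sign has posterior probability $1/(1+\exp|\zeta_i|)$. ∎

**The problems.** We adapt the waiting construction of Domingues et al. (2021). Put $T=\lfloor H/3\rfloor$. In the first $T$ steps, a deterministic tree lets the agent choose any of $S-2$ waiting states.

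At each depth $T\le h<2T$, one action stays in the waiting state. Each other action is an *arm*. The number of arms is
$$k=T(S-2)(A-1)\ge\max\{2,K/30\}.$$
Put $d=1/(kH)$ and $\epsilon=\frac1{30}\sqrt{k\log k/n}$. The assumption on $n$ gives $\epsilon\le d/2$.

Arm $i$ pays $id$. It then moves to an absorbing good state with probability $p_i=1/2+\theta_i\epsilon$, and to an absorbing bad state otherwise. The good state pays $1/H$ at each depth $h\ge2T$. All other rewards are zero.

The return of arm $i$ is therefore $id$ or $id+D$, where $D=(H-2T)/H$. Put $D'=D-1/H\ge1/6$. Each trajectory tosses at most one coin.

**Separation.** On $[0,1]$, define the 1-Lipschitz utility
$$u_i(z)=\tfrac12\min\{(z-1/H)_+,\,D'\}+\tfrac12\big(d-\operatorname{dist}(z,\{id,\,id+D\})\big)_+.$$
Arm $j$ has expected utility $\frac12D'p_j+\frac d2\mathbf 1\{j=i\}$, and using no arm gives $0$. Since $\epsilon\le d/2$, arm $i$ is optimal, so $V_0(s_0,u_i)=\frac12D'p_i+\frac d2$.

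Distinct sign vectors thus give value functions at supremum distance at least $\epsilon/6$. An estimate with error below $\epsilon/12$ determines all of $\theta$.

**Recovery fails with constant probability.** Lemma 4 gives $\frac1k\sum_i\mathbb E|\zeta_i|\le\frac14\log k$. By Markov's inequality, $\frac1k\sum_i|\zeta_i|\le\frac12\log k$ with probability at least $1/2$. On that event, Jensen's inequality gives $\sum_i\frac12\exp(-|\zeta_i|)\ge1/2$.

By conditional independence, all guesses are then correct with conditional probability at most $\exp(-1/2)$. So the error is at least $\epsilon/12$ with probability at least $(1-\exp(-1/2))/2$, averaged over $\theta$. Some $\theta$ therefore has expected error at least $c\epsilon\ge c\sqrt{K\log K/n}$. ∎

## D PROOF OF THEOREM 4

**Upper bound.** We use the standard multilevel construction, observing that its simulator calls do not depend on the utility. We build estimates $\widehat V_h^{J}(s,u)$ with root-mean-square error at most $2^{-J}$ for each fixed $(s,u)$.

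Set $\widehat V_h^0=0$, and $\widehat V_H^J(s,u)=u(0)$ for $J\ge1$. For $h<H$ and $J\ge1$, let $\widehat V_h^J(s,u)=\max_a\widehat Q^J_{h,s,a}(u)$, where
$$\widehat Q_e^J(u)=\sum_{j=1}^{J+1}\frac1{n_j}\sum_{i=1}^{n_j}\big(\widehat V_{h+1}^j-\widehat V_{h+1}^{j-1}\big)(s'_{ji},u^{r_{ji}}),\qquad n_j=36A(J+1)4^{J-j}.$$
All transitions $(r_{ji},s_{ji}')\sim P_e$ and all recursive calls use fresh randomness.

Argue by backward induction on $h$. The expectation telescopes, so the bias is at most $2^{-J-1}$. A difference at level $j$ has second moment at most $9\cdot4^{-j}$, so the variance is at most $4^{-J}/(4A)$. Taking the maximum over actions gives root-mean-square error at most $2^{-J-1}+\sqrt{A\cdot4^{-J}/(4A)}=2^{-J}$.

The same induction bounds the number of calls by $O(4^J(J+1)^{2(H-h)})$. Each depth contributes one factor $J+1$ from $n_j$ and one from the sum over $j$.

Run $q=\lceil C2^J\rceil$ independent copies at the root. For each $v\in\mathcal N_J$, take their median and clip it to $[0,1]$. By Chebyshev's and Hoeffding's inequalities, its error exceeds $2^{1-J}$ with probability at most $\exp(-q/8)$. For large $C$, the union of these events has probability at most $2^{-J}$.

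Answer each $u$ using a nearest net point. The expected supremum error is at most $4\cdot2^{-J}$, at a cost of $O(8^J(J+1)^{2H})$ calls. The largest affordable $J$ gives the upper bound.

**Lower bound.** We describe rewards in $[0,1]$ paid at depth $1$ only. Rescaling them to $[0,1/H]$ changes only the constant. Put $k=\lfloor n^{1/3}\rfloor$ and $\epsilon=\frac1{30}\sqrt{k/n}$, so that $\epsilon k\le1/30$.

Every root action leads to a uniformly random state $i\in\{1,\dots,k\}$. There, the first action pays a Bernoulli reward with mean $1/2+\theta_i\epsilon$. Every other action pays $z_i=1/4+i/(2k)$.

For $\tau\in\{\pm1\}^k$, let $u_\tau$ interpolate linearly between
$$u_\tau(0)=0,\qquad u_\tau(z_i)=\tfrac18+\tfrac14\tau_i\epsilon,\qquad u_\tau(1)=\tfrac14.$$
This function is 1-Lipschitz, and its optimal value in problem $\theta$ is
$$V^\theta(u_\tau)=\frac18+\frac\epsilon{4k}\sum_i\max\{\theta_i,\tau_i\}.$$
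Taking $\tau=\theta$ and $\tau=\theta'$ shows that
$$\sup_u|V^\theta(u)-V^{\theta'}(u)|\ge\frac\epsilon{4k}\,\#\{i:\theta_i\ne\theta_i'\}.$$
Given an estimate $\widehat V$, let $\hat\theta$ index a nearest function $V^{\hat\theta}$. By the triangle inequality, the supremum error is at least $\frac\epsilon{8k}\#\{i:\hat\theta_i\ne\theta_i\}$.

Each simulator call tosses at most one coin, so Lemma 4 gives $\frac1k\sum_i\mathbb E|\zeta_i|\le1$. By Jensen's inequality, the expected number of wrong signs is at least $\frac k2\exp(-1)$. Some problem therefore has expected error at least $c\epsilon\ge c\,n^{-1/3}$. ∎
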